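\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\fl}[1]{\|#1\|_{\mathrm{fl}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

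\title{A Relative-Error Tester-Learner for Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a tester-learner for halfspaces whose excess error over a competing halfspace is at most $\gamma$ times the probability that the two disagree, plus $\eps$. The algorithm is proper, assumes nothing about the labels, and accepts every log-concave density on $\R^d$. To compete with all halfspaces having mass at least $p$ on each side, it takes time $(d/\eps)^{\poly(1/\gamma,\log(1/p))}$. The guarantee implies error $(1+\gamma)\opt+\eps$ under adversarial noise. It also implies error $\opt+\gamma\rho+\eps$ under Massart noise of any fixed rate followed by corruption of a $\rho$ fraction of the labels. Earlier polynomial-time tester-learners lost an unspecified constant factor under adversarial noise.

Our methods extend to heavy-tailed marginals, including the multivariate Cauchy, Student and Pareto distributions. For these we obtain the same guarantee against all halfspaces in quasipolynomial time, and error $(1+\gamma)\opt+\eps$ in polynomial time with an improper hypothesis. The main tool is a spectral test on cumulant tensors. When it passes, every linear form can be simulated by a form from a short list plus Gaussian noise, with multiplicative accuracy even on rare events. Completeness uses the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture.
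\end{abstract}

\section{Introduction}

Efficient algorithms for learning noisy halfspaces rely on assumptions about the marginal distribution, and these assumptions usually cannot be checked from samples. In the testable learning model of Rubinfeld and Vasilyan \cite{RV23}, the algorithm may reject its input. It must accept when the assumption holds, and its guarantee must be valid whenever it accepts.

Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV24} gave polynomial-time tester-learners for origin-centered halfspaces. Under Massart noise they reach error $\opt+\eps$ for any one known isotropic strongly log-concave marginal. Under adversarial noise they reach $O(\opt)+\eps$ for the Gaussian, and $\widetilde O(\opt)+\eps$ in quasipolynomial time for a known strongly log-concave marginal. Later work enlarged the family of accepted marginals \cite{GKSV23} and allowed thresholds \cite{DKLZ24,DKM26}, but the best approximation ratio in polynomial time remained an unspecified constant.

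There is also a gap between the two noise models. Suppose that labels are flipped at random with probability $0.3$, and that an adversary then changes one label in a hundred. The Massart guarantee no longer applies, and the bound $O(\opt)$ is vacuous. Even a ratio of $1+\gamma$ would charge the learner for the random noise. We ask whether a tester-learner can pay only for the adversarial part, and only a small fraction of that.

\paragraph{Our contributions}
Write $\err(w)$ for the error of the halfspace $w$, and $\dis(w,v)$ for the probability that $w$ and $v$ disagree. The \emph{balance} of a halfspace is the mass of its lighter side. Halfspaces may have arbitrary thresholds.

\begin{theorem}[Formally stated as Theorem~\ref{thm:main}]\label{thm:intro}
There is a tester-learner that accepts every log-concave density and runs in time $(d/\eps)^{\poly(1/\gamma,\log(1/p))}$. On any input distribution, if it accepts, it outputs a halfspace $w$ such that
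\begin{equation}\label{eq:star}
\err(w)\le \err(v)+\gamma\dis(w,v)+\eps \tag{$\star$}
\end{equation}
for every halfspace $v$ of balance at least $p$.
\end{theorem}

Let $\opt$ be the least error among these competitors. Corollary~\ref{cor:noise} draws three consequences, for any fixed Massart rate $\eta<1/2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For arbitrary labels, the error is at most $(1+\gamma)\opt+\eps$.
\item For Massart labels of which a $\rho$ fraction are then corrupted, it is at most $\opt+\gamma\rho+\eps$.
\item The Massart assumption can itself be tested. The algorithm then accepts Massart labels, and whenever it accepts, its error is at most $\opt+\eps$ whatever the labels are.
\end{enumerate}
In the setting of \cite{GKSV24} one can certify that $p=1/4$ suffices, so all three run in polynomial time for fixed $\gamma$.

Our second result dispenses with light tails. It concerns densities of the form $V^{-(d+1)}$ with $V$ convex. These include all log-concave densities, as well as distributions that have no mean.

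\begin{theorem}[Formally stated as Theorems~\ref{thm:main}(b) and~\ref{thm:tree}]
For this family, a proper tester-learner achieves \eqref{eq:star} against all halfspaces in time $(d/\eps)^{\poly(1/\gamma,\log(1/\eps))}$. An improper one achieves error $(1+\gamma)\opt+\eps$ against all halfspaces in time $(d/\eps)^{\poly(1/\gamma)}$.
\end{theorem}

For statistical query algorithms, both parameters in the exponent of Theorem~\ref{thm:intro} are necessary, even for Gaussian marginals and without testing. Error $\opt+\gamma$ requires complexity $d^{\Omega(1/\gamma^2)}$ \cite{DKPZ21}, and Massart halfspaces of balance $p$ require $d^{\Omega(\log(1/p))}$ \cite{DKKTZ22}. We have not optimized our polynomials. Our exponent also grows with $1/(1-2\eta)$, so for pure Massart noise with $\eta\to1/2$ the algorithm of \cite{GKSV24} is faster.

We use the Kannan--Lov\'asz--Simonovits (KLS) conjecture, proved in the recent preprints \cite{BKL26,BK26}. With Klartag's earlier bound \cite{Kla23} in its place, our proofs give the same results with an extra $\polylog d$ factor in the exponent. Soundness uses neither.

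\paragraph{Our techniques}
We do not compare the sample with a target distribution. We check instead that its cumulant tensors, viewed as matrices, have bounded operator norm. Under this condition, if a direction $r$ is not close to Gaussian, a random search finds a vector correlated with $r$ without knowing $r$. Repeating the search decomposes any competitor into a known vector and a nearly Gaussian remainder.

\subsection{Related work}

Tester-learners with error $\opt+\eps$ take time exponential in $\poly(1/\eps)$ \cite{RV23,GKK23}. In polynomial time, error $O(\opt)+\eps$ for origin-centered halfspaces was obtained for the Gaussian in \cite{GKSV24,DKKLZ23}. The universal algorithms of \cite{GKSV23} extend both guarantees of \cite{GKSV24} to a family that, given KLS, contains all isotropic log-concave marginals. For general halfspaces, \cite{DKLZ24} obtained $\widetilde O(\sqrt{\opt})+\eps$ under the Gaussian.

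The closest result for adversarial noise is due to Diakonikolas, Kane and Ma \cite{DKM26}. For one \emph{known} log-concave marginal, their improper tester-learners reach $\widetilde O(\opt)+\eps$ in polynomial time, and $(1+\gamma)\opt+\eps$ in time quasipolynomial in $1/\eps$. Tests of the Massart assumption were given for Gaussian marginals, in polynomial time for origin-centered halfspaces \cite{GoKSV25} and in quasipolynomial time for general ones \cite{DIKL26}. Consequence (iii) extends both to all log-concave marginals at once.

Without testing, approximation schemes for origin-centered halfspaces are known on the sphere \cite{Dan15} and, with a proper hypothesis, under the Gaussian \cite{DKKTZ21}. Under log-concave marginals, proper constant-factor approximations are due to \cite{ABL17} and, for general halfspaces, to \cite{Zhe26}. Balcan and Zhang \cite{BZ17} treat isotropic $s$-concave densities with $s\ge-1/(2d+3)$. Our heavy-tailed family is the range $s\ge-1/(d+1)$.

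We borrow several ideas. Iterating the Poincar\'e inequality to certify moments is due to \cite{KS17}, and Appell polynomials are central in \cite{BK26}. Random contractions of tensors are analyzed in \cite{MSS16}. Our search follows the pattern of weak regularity \cite{FK99}. Deriving relative tail estimates from cumulants is classical \cite{SS91}. Localization to a band comes from \cite{ABL17,Dan15}, and spectral tests on strips from \cite{GKSV24}. Section~\ref{sec:tree} uses the potential of \cite{KM99} and, like \cite{DKM26}, a recursive partition into convex regions. Inequality \eqref{eq:star} has the form of Ekeland's variational principle.

\subsection{Technical overview}

Put the sample in radial isotropic position on the sphere of radius $\sqrt n$, where $n=d+1$. Let $v$ be an unknown competitor, $u$ our current guess, and $r=v-u$. Partition the sample into cells according to the label and the value of $u\cdot x$, at a resolution finer than $|r|$. If the cumulants of $r\cdot x$ are far from Gaussian on some cell of mass $e^{-O(b)}$, we find a short list containing a step that shrinks $|r|$ by a factor $1-1/\poly(b)$. We try all such steps.

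After $\poly(b)$ steps, either $r$ is negligible or $r\cdot x$ looks like the same Gaussian $N(0,\sigma^2)$ on all of these cells. A random vector $\sigma g/\sqrt n$, with $g$ standard Gaussian, produces exactly this noise. So $u+\sigma g/\sqrt n$ imitates $v$, with relative error $O(1/b)$ and additive error $O(e^{-b})$.

We include the prediction of the current hypothesis $w$ in the label. The relative error then becomes a fraction of $\dis(w,v)$, and local search gives \eqref{eq:star}. Taking $b\ge\log(1/\eps)$ costs quasipolynomial time. To remove this cost, we treat competitors near $w$ by running the same search in a thin band around $w$. There the additive error is multiplied by the mass of the band.

\section{Preliminaries}

\paragraph{Notation and setup}
We set $n=d+1$ and identify an example $x'\in\R^d$ with $x=(x',1)\in\R^n$. Halfspaces are the functions $h_v(x)=\sign(v\cdot x)$, with $\sign(0)=1$. Define
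\[
\err(v)=\Pr[h_v(x)\ne y],\qquad \dis(v,w)=\Pr[h_v(x)\neq h_w(x)],\qquad \bal(v)=\min_{j=\pm1}\Pr[h_v(x)=j].
\]
A subscript $S$ denotes the same quantity on a sample $S$. Let $\opt$ be the infimum of $\err(v)$, and $\opt_p$ the infimum subject to $\bal(v)\ge p$. Labels are \emph{$\eta$-Massart} for a halfspace $f$ if $\Pr[y\ne h_f(x)\mid x]\le\eta$ for all $x$.

The letters $C,c$ denote positive absolute constants that may change between lines. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\hat x=\sqrt n\,x/|x|$, and $G$ for an independent standard normal variable. For a symmetric tensor $T$ of order $j\ge2$, $\fl{T}\le|T|$ is the largest operator norm of $T$ viewed as an $n^a\times n^{j-a}$ matrix, over $1\le a<j$. Contraction of one index with a vector $g$ is written $T[g]$. Cumulants are defined by the formal series $\log\E_\mu e^{\theta\cdot x}=\sum_j\inn{\kappa_j(\mu),\theta^{\otimes j}}/j!$. We count real arithmetic operations, and treat Gaussian sampling and singular value decomposition as polynomial-time primitives.

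\begin{definition}[Universal testable learning \cite{RV23,GKSV23}]
A tester-learner for a family of marginals draws i.i.d.\ labeled examples and either rejects or outputs a hypothesis.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Soundness.) For every input distribution, the probability that it outputs a hypothesis violating the stated guarantee is at most $\delta$.
\item (Completeness.) If the marginal is in the family, it rejects with probability at most $\delta$.
\end{enumerate}
\end{definition}

\begin{definition}
A distribution on $\R^d$ is \emph{projectively log-concave} if it has density $V^{-(d+1)}$ for a convex $V:\R^d\to(0,\infty]$.
\end{definition}

A log-concave density $e^{-\psi}$ qualifies with $V=e^{\psi/(d+1)}$, and the Cauchy density with $V\propto(1+|x'|^2)^{1/2}$. The name refers to the following standard lifting. Let $Z$ have density proportional to $\exp(-tV(z/t))$ on $\R^d\times(0,\infty)$. It is log-concave, because the perspective of a convex function is convex. Substituting $z=tx'$ and using $\int_0^\infty t^de^{-tV}dt=d!\,V^{-(d+1)}$ shows that
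\begin{equation}\label{eq:lift}
x=(x',1)\ \text{ has the law of }\ Z/Z_n .
\end{equation}

\begin{fact}[See \cite{LV07,CW01}]\label{fact:lc}
Log-concavity is preserved by affine maps and by conditioning on convex sets. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A real log-concave $U$ with $\E U^2=1$ has $\Pr[|U|\le t]\le Ct$.
\item A log-concave density on $\R^2$ with mean of norm at most $1$ and covariance between $I/2$ and $2I$ is at most $Ce^{-c|z|}$.
\item A halfspace through the mean of a log-concave density has mass at least $1/e$.
\end{enumerate}
\end{fact}

A distribution is \emph{$K$-Poincar\'e} if $\operatorname{Var}f\le K^2\E|\nabla f|^2$ for all locally Lipschitz $f$. It is standard that then $\|f-\E f\|_q\le CKq\|\nabla f\|_q$ for $q\ge2$, and that $\Pr[|f-\E f|>t]\le Ce^{-ct/K}$ for $1$-Lipschitz $f$.

\begin{theorem}[KLS; {\cite{BKL26}, \cite[Theorem 1.1]{BK26}}]\label{thm:kls}
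Every log-concave distribution with covariance at most $I$ is $C$-Poincar\'e.
\end{theorem}

A \emph{Forster transform} of a finite set $X\subset\R^n\setminus\{0\}$ is an invertible matrix $A$ such that the points $\widehat{Ax}$ have second moment matrix between $I/2$ and $2I$. It preserves halfspaces, since $h_z(\widehat{Ax})=h_{A^\top z}(x)$.

\begin{theorem}[{\cite[Theorem 1.5]{DTK23}}]\label{thm:forster}
A randomized polynomial-time algorithm finds, with high probability, either a Forster transform of $X$ or a proper subspace $W$ with $|X\cap W|>|X|\dim(W)/n$.
\end{theorem}

Our algorithms reject if a Forster transform they need is not found. Each subroutine is run with failure probability small enough for a union bound over all calls.

\section{Testing properties of log-concave distributions}\label{sec:testing}

This section defines the tester used by all our algorithms. It has one parameter, an integer $b$ larger than a suitable constant. Set
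\[
\tau=b^{-2},\qquad k=2b^7,\qquad \lambda=\frac{\tau}{2k},\qquad L=C_0bk,\qquad \zeta=\frac18\Big(\frac\lambda L\Big)^3,
\]
where $C_0$ is a large constant. For probabilities $\alpha,\alpha'$, write $\alpha\approx\alpha'$ if $|\alpha-\alpha'|\le C\alpha'/b+Ce^{-b}$. Up to the value of $C$, this relation is symmetric, transitive and preserved by averaging.

We assume throughout that $n\ge b^{C}$. In smaller dimension, exhaustive empirical risk minimization with validation achieves error $\opt+\eps$ in time $(n/\eps)^{O(n)}\polylog(1/\delta)$ and never rejects. This meets all our guarantees.

We begin with three structural lemmas.

\begin{lemma}\label{lem:cumulants}
Let $\mu$ be $K$-Poincar\'e, and let $\nu$ have density at most $e^q$ with respect to $\mu$, where $q\ge2$. Then $\fl{\kappa_j(\mu)}\le(CKj)^j$ for $j\ge2$, and $|\kappa_j(\nu)-\kappa_j(\mu)|\le(CKqj)^j$ for $j\ge1$.
\end{lemma}

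\begin{proof}
Let $m(\theta)=\E_\mu e^{\theta\cdot x}$. Define polynomials $A_j$, with values in symmetric tensors, by
\[
e^{\theta\cdot x}/m(\theta)=\textstyle\sum_{j\ge0}\inn{A_j(x),\theta^{\otimes j}}.
\]
Then $A_0=1$ and $\E_\mu A_j=0$ for $j\ge1$. For symmetric $T$, the $i$th derivative of $\inn{T,A_j(x)}$ is the contraction of $T$ with $A_{j-i}(x)$. It has mean zero for $i<j$ and equals $T$ for $i=j$. A mean-zero vector-valued polynomial $F$ satisfies $\|F\|_q\le\E|F|+CKq\|DF\|_q\le CKq\|DF\|_q$. Iterating gives, for every $q\ge2$,
\begin{equation}\label{eq:appell}
\|\inn{T,A_j}\|_{L^q(\mu)}\le(CKq)^j|T|.
\end{equation}

By Cauchy--Schwarz, the matrix $E_{a,a'}=\E_\mu A_aA_{a'}^\top$ has operator norm at most $(CK)^{a+a'}$. We have
\[
\log m(\theta+\phi)-\log m(\theta)-\log m(\phi)=\log\Big(1+\sum_{a,a'\ge1}\inn{\theta^{\otimes a},E_{a,a'}\phi^{\otimes a'}}\Big).
\]
Compare the terms of bidegree $(a,a')$, where $a+a'=j$. The left side gives the $n^a\times n^{a'}$ flattening of $\kappa_j(\mu)/(a!\,a'!)$. The right side gives at most $2^j$ Kronecker products of the matrices $E$, restricted to symmetric tensors, with coefficients in $[-1,1]$. Each product has norm at most $(CK)^j$. This proves the first bound.

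Next, $|\E_\nu f|\le\|f\|_{L^q(\nu)}\le e\|f\|_{L^q(\mu)}$, so \eqref{eq:appell} gives $|\E_\nu A_j|\le(CKq)^j$. Also
\[
\log\E_\nu e^{\theta\cdot x}-\log m(\theta)=\log\Big(1+\sum_{j\ge1}\inn{\E_\nu A_j,\theta^{\otimes j}}\Big).
\]
The degree-$j$ part on the right is a sum of at most $2^j$ tensor products, each of Euclidean norm at most $(CKq)^j$. This proves the second bound.
\end{proof}

The next lemma finds a vector correlated with an unknown direction. The correlation is inverse polynomial, although the ratio $\lambda^j/L^j$ of signal to norm is exponentially small.

\begin{lemma}\label{lem:search}
Given a symmetric tensor $T$ of order $3\le j\le k$ with $\fl T\le L^j$, one can sample a list of unit vectors in time $n^{\poly(b)}\log(1/\delta)$ with the following property. For each fixed $r$ with $|r|\le2$ and $|\inn{T,r^{\otimes j}}|\ge\lambda^j$, with probability $1-\delta$ some listed vector $a$ has $a\cdot r\ge\zeta$.
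\end{lemma}

\begin{proof}
In one trial, draw independent $g_1,\dots,g_{j-2}\sim N(0,I)$. Let $T^{(0)}=T$, $T^{(i)}=T^{(i-1)}[g_i]$ and $N_i=\fl{T^{(i)}}$. For each $i\ge1$, find unit singular vectors $p_i,q_i$ of a flattening with $\inn{T^{(i)},p_i\otimes q_i}=N_i$. Define $a_i$ by $a_i\cdot z=\inn{T^{(i-1)}[z],p_i\otimes q_i}$, and list $a_i/|a_i|$ if $a_i\neq0$. Note that $|a_i|\le N_{i-1}$ and $a_i\cdot g_i=N_i$.

Put $\omega=C\sqrt{k\log n}$ and $t=\omega/\zeta$. We first analyze the trial under the shifted law $g_i=tr+\xi_i$, with $\xi_i\sim N(0,I)$. Let $s_i=|\inn{T^{(i)},r^{\otimes(j-i)}}|$. Given the past, the symmetry of $\xi_i$ gives $s_i\ge ts_{i-1}$ with probability at least $1/2$.

For $d_1\times d_2$ matrices $B_l$ and independent standard normals $G_l$, \cite[Theorem 1.5]{Tro12} states that
\[
\Pr\Big[\big\|\textstyle\sum_l G_lB_l\big\|>\omega\sigma\Big]\le(d_1+d_2)e^{-\omega^2/2},\qquad \sigma^2=\max\big(\|\sum_l B_lB_l^\top\|,\|\sum_l B_l^\top B_l\|\big).
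\]
For a flattening of $T^{(i-1)}[\xi_i]$, both terms in the maximum are squared norms of flattenings of $T^{(i-1)}$. So $\fl{T^{(i-1)}[\xi_i]}\le\omega N_{i-1}$ with conditional probability at least $3/4$.

Both events therefore hold for all $i$ with probability at least $4^{-k}$. In that case $N_{j-2}\ge s_{j-2}/4\ge t^{j-2}\lambda^j/4$, while $N_0\le L^j$. Since $j/(j-2)\le3$, some $i$ has $N_i\ge2\zeta tN_{i-1}>0$. For this $i$,
\[
t\,a_i\cdot r=N_i-a_i\cdot\xi_i\ge(2\zeta t-\omega)N_{i-1}\ge\zeta t|a_i|,
\]
and the trial succeeds. The likelihood ratio of the shifted law to the true law has second moment at most $e^{4kt^2}$. By Cauchy--Schwarz, a true trial succeeds with probability at least $16^{-k}e^{-4kt^2}=n^{-\poly(b)}$. Independent repetition completes the proof.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $U$ be a bounded real random variable with $|\kappa_j(U)-\kappa_j(G)|\le2\lambda^j$ for $1\le j\le k$. If $|z-z'|\le2\tau$, then $\Pr[U\ge z]\approx\Pr[G\ge z']$. The same holds for $-U$.
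\end{lemma}

\begin{proof}
First, $\Pr[G\ge z]\approx\Pr[G\ge z']$ whenever $|z-z'|\le4\tau$. Indeed, the Gaussian hazard rate is $O(\sqrt b)$ below $3\sqrt b$, and the tail beyond $2\sqrt b$ is less than $e^{-b}$.

Let $H_j(t)=\E(t+\mathrm iG)^j$ be the Hermite polynomials, and let $e_j=\E H_j(U)$. Then
\[
\textstyle\sum_je_j\theta^j/j!=\exp\big(\sum_j(\kappa_j(U)-\kappa_j(G))\theta^j/j!\big).
\]
A $j$-element set has at most $j^j$ partitions, so $|e_j|\le(2k\lambda)^j=\tau^j$ for $j\le k$. Put $q=\sum_{j\le k}e_jH_j/j!$. By orthogonality, $\E f(U)=\E f(G)q(G)$ for every polynomial $f$ of degree at most $k$. Also $|q(t)-1|\le\E e^{\tau(|t|+|G|)}-1$. This is at most $C/b$ for $|t|\le b$, and at most $Ce^{|t|}$ everywhere.

The probability density proportional to $(\sin(3t/\tau)/t)^{2b}$ has mass at most $e^{-b}$ outside $[-\tau,\tau]$. Its Fourier transform is supported in $[-6b^3,6b^3]$. Its convolution $f_z$ with $\ind_{[z,\infty)}$ takes values in $[0,1]$ and satisfies
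\begin{equation}\label{eq:sandwich}
\ind\{t\ge z+\tau\}-e^{-b}\le f_z(t)\le\ind\{t\ge z-\tau\}+e^{-b}.
\end{equation}
Bernstein's inequality for band-limited functions gives $|f_z^{(k)}|\le(6b^3)^k$. As $k$ is even, $\E U^k\le\E G^k|q(G)|\le(Ck)^{k/2}$. Taylor expansion at $0$ now gives
\[
|\E f_z(U)-\E f_z(G)q(G)|\le2(6b^3)^k(Ck)^{k/2}/k!\le e^{-b}.
\]
With the bounds on $q$, this shows $\E f_z(U)\approx\E f_z(G)$. Apply \eqref{eq:sandwich} to $f_{z\pm\tau}$ and use the first paragraph. Finally, $-U$ satisfies the same hypothesis as $U$.
\end{proof}

\paragraph{The tester}
The tester $\mathcal T$ receives a vector $u_0$ with $|u_0|\le1$ and a finitely supported distribution $Q$ of pairs $(x,i)$. Here $|x|=\sqrt n$, the label $i$ takes at most four values, and $\Sigma=\E_Qxx^\top$ lies between $I/2$ and $2I$.

Let $\Gamma$ be a geometric grid covering $[e^{-3b}/2,2]$ with ratio $1+\lambda^2/3$. For $u\in\R^n$ and $\sigma\in\Gamma$, a \emph{cell} consists of the pairs with a given label and with $l\tau\sigma\le u\cdot x<(l+1)\tau\sigma$ for a given integer $l$. A cell is \emph{heavy} if its mass is at least $e^{-7b}$. If $\nu$ is the law of $x$ on the cell, set $T_2=\kappa_2(\nu)-\Sigma$ and $T_j=\kappa_j(\nu)$ for $j\neq2$. The cell is \emph{regular} if
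\[
|T_1|\le L,\qquad |T_2|\le L^2,\qquad \fl{T_j}\le L^j\quad(3\le j\le k).
\]
Starting from $u_0$, the tester explores a tree of depth $\lceil24b/\zeta^2\rceil$. At a vertex $u$ it does the following.
\begin{enumerate}[itemsep=0pt]
\item If $|u|\ge1/2$, reject unless $\Pr_Q[|u\cdot x|\le t]\le C_0t+e^{-b}$ for all $t\ge0$.
\item Record the pairs $(u,\sigma)$ for $\sigma\in\Gamma\cup\{0\}$.
\item For each $\sigma\in\Gamma$ and each heavy cell, reject unless the cell is regular. Run Lemma~\ref{lem:search}, with failure probability $e^{-b}$, on $T_3,\dots,T_k$ and on the symmetrizations of $T_1^{\otimes3}$ and $T_2^{\otimes3}$. For each returned $a$, make $u+\zeta\sigma a$ a child of $u$ if its norm is at most $3$.
\end{enumerate}
The exploration is repeated $O(\log(1/\delta))$ times. Then, for each recorded pair, the tester draws $O(e^b\log(1/\delta))$ \emph{candidates} $z=u+\sigma g/\sqrt n$ with $g\sim N(0,I)$, discarding zero vectors. Its running time is polynomial in $n^{\poly(b)}$, $\log(1/\delta)$ and the support size of $Q$.

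\begin{proposition}[Soundness]\label{prop:sound}
Fix $v$ with $|v|\ge3/4$ and $|v-u_0|\le1$, and a cost function $\phi(i,j)\in[-2,2]$. With probability $1-\delta$, either $\mathcal T$ rejects, or there are a recorded pair $(u,\sigma)$ and a candidate $z$ drawn from it such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sigma/2\le|v-u|\le\min(|v-u_0|,\ 2\sigma+e^{-3b})$;
\item $\Pr_Q[i=i_0,\ \sign(u\cdot x+\sigma G)=j]\approx\Pr_Q[i=i_0,\ h_v(x)=j]$ for every label $i_0$ and sign $j$;
\item $|z-u|\le2\sigma$, $\dist(z,\R u_0)\ge\sigma/2$, and
\[
\E_Q\phi(i,h_z(x))\le\E_Q\phi(i,h_v(x))+\tfrac Cb\,\E_Q|\phi(i,h_v(x))|+Ce^{-b}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We follow a path from $u_0$ along which the norm of $r=v-u$ decreases. In particular $|u|\le3$ on the path. Stop if $|r|\le e^{-3b}$. Otherwise choose $\sigma\in\Gamma$ with $|r^\top\Sigma r/\sigma^2-1|\le\lambda^2$, so that $\sigma/2\le|r|\le2\sigma$. Stop also if
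\begin{equation}\label{eq:stop}
|\inn{T_j,(r/\sigma)^{\otimes j}}|\le\lambda^j\quad\text{for all heavy cells and all }j\le k.
\end{equation}
If \eqref{eq:stop} fails, then with probability $1-e^{-b}$ Lemma~\ref{lem:search} returns $a$ with $a\cdot r\ge\zeta\sigma$. The corresponding child satisfies
\[
|r-\zeta\sigma a|^2\le|r|^2-\zeta^2\sigma^2\le(1-\zeta^2/4)|r|^2.
\]
So with probability at least $1/2$, each exploration rejects or contains a stopping vertex.

If we stop with $|r|\le e^{-3b}$, take $\sigma=0$. Then $h_u(x)\ne h_v(x)$ requires $|u\cdot x|\le e^{-2b}$ or $|r\cdot x|\ge e^{-2b}$. By Step 1 and Chebyshev's inequality this has probability $O(e^{-b})$, which gives (a) and (b).

Suppose we stop because of \eqref{eq:stop}. Then (a) holds. The event $|u\cdot x|>e^b$ has mass at most $18e^{-2b}$, and its complement meets $O(b^2e^{4b})$ cells. So the light cells have total mass at most $e^{-b}$. On a heavy cell, $U=r\cdot x/\sigma$ satisfies the hypothesis of Lemma~\ref{lem:tails}, and $u\cdot x/\sigma$ lies in an interval of length $\tau$. Since $v\cdot x=u\cdot x+\sigma U$, the lemma gives
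\[
\Pr[h_v(x)=j\mid\text{cell}]\approx\Pr[\sign(u\cdot x+\sigma G)=j\mid\text{cell}]
\]
for both signs $j$. Summing over the cells with label $i_0$ proves (b).

For each $x$ in the support of $Q$, the variable $g\cdot x/\sqrt n$ is standard normal. So by (b), the cost bound in (c) holds in expectation over $g$. The cost lies in $[-2,2]$, so by Markov's inequality it is at most its mean plus $10e^{-b}$ with probability at least $2e^{-b}$. The other two conditions fail with probability at most $2e^{-cn}\le e^{-b}$. This follows from concentration of Gaussian norms and the fact that shifting a centered ball does not increase its Gaussian measure. Hence one of the draws satisfies (c) with the required probability.
\end{proof}

Call $Q$ \emph{faithful} if there is an almost surely nonzero log-concave vector $Y$, jointly distributed with a label $i$, such that $|\E_Qf-\E f(\hat Y,i)|\le\xi:=(kn)^{-C_0k}e^{-20b}$ for all functions
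\[
f(x,i)=(\text{monomial in $x$ of degree at most $k$})\cdot\ind\{i=i_0,\ u\cdot x\in\mathcal I\},
\]
where $u\in\R^n$ and $\mathcal I$ is an interval. We call $Y$ a \emph{witness}. It may be supported on an affine subspace. The next two propositions are proved in Appendix~\ref{app}.

\begin{proposition}[Completeness]\label{prop:complete}
The tester $\mathcal T$ never rejects a faithful input. For every witness $Y$ of such an input, $\E YY^\top$ has condition number at most $C$.
\end{proposition}

\begin{proposition}\label{prop:sample}
Let the marginal be projectively log-concave, and let $|S|\ge n^{\poly(b)}\poly(\ell/q)\log(1/\delta)$. With probability $1-\delta$, the following hold for every intersection $R$ of at most $\ell$ open or closed halfspaces that contains at least a $q$ fraction of $S$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The second outcome of Theorem~\ref{thm:forster} is impossible for $S\cap R$.
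\item For every invertible $A$, the empirical distribution of $\widehat{Ax}$ over $S\cap R$ is faithful, when labeled by $y$ or by $(y,h_w(x))$ for any $w$. If the marginal is log-concave, $Ax$ conditioned on $R$ is a witness.
\end{enumerate}
\end{proposition}

\section{Testably learning halfspaces with Massart and adversarial noise}

\begin{theorem}[Relative-Error Tester-Learner]\label{thm:main}
Let $\gamma,p,\eps,\delta\in(0,1/2]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a tester-learner for all log-concave densities on $\R^d$ that outputs a halfspace $w$ satisfying \eqref{eq:star} for all $v$ with $\bal(v)\ge p$. Its time and sample complexity is
\[
(d/\eps)^{\poly(1/\gamma,\,\log(1/p))}\polylog(1/\delta).
\]
\item There is a tester-learner for all projectively log-concave distributions that outputs a halfspace $w$ satisfying \eqref{eq:star} for all $v$. Its complexity is as in (a) with $p=\eps$.
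\end{enumerate}
\end{theorem}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Relative-error tester-learner}
\begin{enumerate}[itemsep=0pt]
\item In case (a), center and whiten $x'$ using a separate sample. Reject if its covariance is singular.
\item Draw $S$ and choose any unit vector $w$.
\item Compute the list $\mathcal N(w)$ of Lemma~\ref{lem:nbhd}. Reject if that procedure rejects.
\item If some $v'\in\mathcal N(w)$ has $\err_S(v')\le\err_S(w)-\eps$, set $w=v'$ and return to Step 3. Otherwise output $w$.
\end{enumerate}
\end{minipage}}
\end{center}

For a log-concave marginal, Step 1 ensures with high probability that $x'$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$. We first describe such a marginal near a balanced halfspace. For a unit vector $w$ and $s\in(0,1]$, let $x_\perp$ be the component of $x$ orthogonal to $w$, and put
\[
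B_s=\{x:|w\cdot x|\le s\},\qquad J_sx=x_\perp+(w\cdot x)w/s.
\]

\begin{lemma}\label{lem:geometry}
Let the marginal be log-concave and normalized as above, and let $\bal(w)\ge p/4$. For some $P_0=p^{-C}$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E[xx^\top\ind\{|w\cdot x|\le t\}]\preceq P_0tI$ for all $t>0$;
\item $\Pr[B_s]\ge s/P_0$ and $I/P_0\preceq\E[(J_sx)(J_sx)^\top\mid B_s]\preceq P_0I$ for all $s\in(0,1]$;
\item $\dis(v,w)\ge|v-w|/P_0$ for all unit $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\gtrsim$ hides factors $p^{C}$. Fix a unit vector $a\perp w$. It suffices to prove the claims on the span of $w$ and $a$. Both $w\cdot x$ and $a\cdot x$ are affine functions of a two-dimensional projection $z$ of $x'$, whose density $f$ is at most $Ce^{-c|z|}$.

For a small constant $c'$, the convex set $K=\{f\ge c'p^2\}$ misses mass at most $\int\sqrt{c'p^2f}\le p/8$. It lies in a centered disc of radius $C\log(1/p)$. On each side of the line $w\cdot x=0$, the set $K$ has area at least $cp$, and so contains a disc of radius $\gtrsim1$. By convexity, $K$ contains a square centered on the line and aligned with it, of half-side $r_0$ with $1\ge r_0\gtrsim1$. In orthonormal coordinates $(t_1,t_2)$ centered on the square,
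\[
w\cdot x=\omega t_1,\qquad a\cdot x=a_0+a_1t_1+a_2t_2,\qquad 0<\omega\le1,\quad|a_1|\le1.
\]
This change of coordinates distorts coefficient vectors by a factor $O(\log(1/p))$. Since $|w|=1$ and $|a-(a_1/\omega)w|\ge1$, we get $\omega\gtrsim1$ and $|a_0|+|a_2|\gtrsim1$.

Integrating $(1+|z|^2)f(z)$ over a strip of width $2t/\omega$ proves (a).

The rectangle $|t_1|\le sr_0$, $|t_2|\le r_0$ lies in $K\cap B_s$, so $\Pr[B_s]\gtrsim s$. With (a), this gives the upper bound in (b). If $c_1^2+c_2^2=1$, the mean square of $c_1w\cdot x/s+c_2a\cdot x$ over the uniform distribution on the rectangle is
\[
(c_1\omega+c_2a_1s)^2r_0^2/3+c_2^2(a_0^2+a_2^2r_0^2/3)\gtrsim1.
\]
To see the inequality, use the second term if $|c_2|\ge\omega/4$ and the first otherwise. Since $f\gtrsim1$ on the rectangle and $s\gtrsim\Pr[B_s]$ by (a), the lower bound in (b) follows.

For (c), let $v=w\cos\vartheta+a\sin\vartheta$ with $\vartheta\in[0,\pi]$. Disagreement is nondecreasing in $\vartheta$, so assume $\vartheta\le\pi/2$. On a quarter of the segment $t_1=0$, $|t_2|\le r_0$, we have $|v\cdot x|\gtrsim\sin\vartheta$. There $h_v$ keeps its sign for a distance $\gtrsim\sin\vartheta$ on both sides of the line, while $h_w$ changes sign. So $\dis(v,w)\gtrsim\sin\vartheta$.
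\end{proof}

Given $w$, a \emph{score} is a function
\[
\Lambda(v)=\alpha_1\Pr_S[h_v(x)=y\ne h_w(x)]+\alpha_2\Pr_S[h_w(x)=y\ne h_v(x)],\qquad \alpha_1,\alpha_2\in[-2,2].
\]
Both $\err_S(v)-\err_S(w)$ and $\dis_S(v,w)$ are scores. With the label $i=(y,h_w(x))$, a score is the mean of a cost $\phi(i,h_v(x))$ whose mean absolute value is at most $2\dis_S(v,w)$.

\begin{lemma}\label{lem:nbhd}
In each case of Theorem~\ref{thm:main}, and within its time bound, there is a procedure that takes $S$ and $w$ and either rejects or returns a list $\mathcal N(w)$ of unit vectors. Fix a score $\Lambda$ and a unit vector $v$, with $\bal_S(v)\ge3p/4$ in case (a). With probability $1-\delta$, the procedure rejects or lists some $v'$ with
\begin{equation}\label{eq:nbhd}
\Lambda(v')\le\Lambda(v)+\gamma\dis_S(v,w)+\eps.
\end{equation}
If the marginal is in the accepted family, then with probability $1-\delta$ the sample is such that, for every $w$, rejection has probability at most $\delta$.
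\end{lemma}

\begin{proof}
We use the labels $(y,h_w(x))$. The \emph{global search} applies a Forster transform to $S$, runs $\mathcal T$ from $u_0=0$, and lists the candidates in the original coordinates. By Proposition~\ref{prop:sound}(c), one of them has
\begin{equation}\label{eq:global}
\Lambda(v')\le\Lambda(v)+(C/b)\dis_S(v,w)+Ce^{-b}.
\end{equation}
With $b=\lceil C(1/\gamma+\log(1/\eps))\rceil$ this proves case (b). Completeness follows from Propositions~\ref{prop:complete} and~\ref{prop:sample}.

\emph{The procedure in case (a).} Let $P=p^{-C}$ be larger than $P_0$ by a large constant factor. Let $M$ and $\theta_{\min}$ be powers of two within a factor two of $P^{12}/\gamma$ and $\eps/(20PM)$, respectively. Set $b=\lceil C(1/\gamma+\log M)\rceil$. List $w$ and the output of the global search. If $\bal_S(w)<p/2$, stop. Otherwise, reject unless
\begin{equation}\label{eq:strips}
\E_S[xx^\top\ind\{|w\cdot x|\le t\}]\preceq PtI\quad\text{for all }t\ge M\theta_{\min}.
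\end{equation}
Then, for each power of two $\theta\in[\theta_{\min},1/M]$, do the following with $s=M\theta$.
\begin{enumerate}[itemsep=0pt]
\item Compute a Forster transform $A$ of $\{J_sx:x\in S\cap B_s\}$, scaled so that $|A^{-\top}w|=1$. Reject if its condition number exceeds $P$.
\item Run $\mathcal T$ on the transformed points from $u_0=A^{-\top}w$.
\item For each candidate $z$, let $v'$ be the unit vector along $J_sA^\top z$. Keep $v'$ if $\theta/P^3\le|v'-w|\le P^3\theta$. Reject if a kept $v'$ has $\dis_S(v',w)<|v'-w|/P$. List the kept vectors.
\end{enumerate}

\emph{Disagreement outside the band.} If $h_{v'}(x)\ne h_w(x)$, then $|(v'-w)\cdot x|\ge|w\cdot x|$. Apply Markov's inequality and \eqref{eq:strips} on the strips $t<|w\cdot x|\le2t$, for $t=s,2s,4s,\dots$. For every $v'$ this gives
\begin{equation}\label{eq:outside}
\Pr_S[x\notin B_s,\ h_{v'}(x)\ne h_w(x)]\le4P|v'-w|^2/s.
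\end{equation}
The last coordinate of $x$ is $1$, so \eqref{eq:strips} also gives $\Pr_S[B_s]\le Ps$.

\emph{Nearby competitors.} Suppose that $\bal_S(w)\ge p/2$. If $|v-w|\le\theta_{\min}$, the last two bounds give $\dis_S(v,w)\le5PM\theta_{\min}\le\eps/2$. Then $v'=w$ satisfies \eqref{eq:nbhd}.

Suppose next that $\theta/2<|v-w|\le\theta$ for one of our scales. In the coordinates $J_sx$, the competitor is $\tilde v=(v\cdot w)w+v_\perp/s$. It satisfies $|\tilde v-w|\le1/M$ and $|\tilde v_\perp|\ge1/(4M)$. The singular values of $A$ lie in $[1/P,P]$. So $A^{-\top}\tilde v$ is within $P/M$ of $u_0$, and at distance at least $1/(4PM)$ from $\R u_0$. Apply Proposition~\ref{prop:sound} to this vector. By parts (a) and (c), the resulting candidate $z$ satisfies
\[
|z-u_0|\le\frac{6P}M,\qquad \dist(z,\R u_0)\ge\max\Big(\frac\sigma2,\ \frac1{4PM}-4\sigma-e^{-3b}\Big)\ge\frac c{PM}.
\]
Thus $z'=A^\top z$ has $|z'-w|\le6P^2/M\le1/2$ and $|z'_\perp|\ge c/(P^2M)$. The vector $v'$ is proportional to $(z'\cdot w)w+sz'_\perp$. Hence $c\theta/P^2\le|v'-w|\le CP^2\theta$, and $v'$ is kept.

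Inside the band we use the cost bound of Proposition~\ref{prop:sound}(c), whose additive term contributes at most $Ce^{-b}Ps\le\theta/M$. Outside it we apply \eqref{eq:outside} to both $v$ and $v'$. We obtain
\begin{equation}\label{eq:local}
\Lambda(v')\le\Lambda(v)+(C/b)\dis_S(v,w)+CP^7\theta/M.
\end{equation}
Apply this first to the score $\dis_S(\cdot,w)$. Every kept vector has disagreement at least $\theta/P^4$ with $w$, so
\begin{equation}\label{eq:lower}
\dis_S(v,w)\ge\theta/(4P^4).
\end{equation}
Now apply \eqref{eq:local} to the given score. By \eqref{eq:lower} and the choice of $M$ and $b$, its last two terms sum to at most $\gamma\dis_S(v,w)$. This step did not use the balance of $v$.

\emph{Distant competitors.} If $\bal_S(w)<p/2$ or $v=-w$, the balance of $v$ gives $\dis_S(v,w)\ge p/4$. In the remaining case, $|v-w|>1/M$. Let $v_1$ be the point at distance $1/M$ from $w$ on the shorter arc from $w$ to $v$. It is a positive combination of $w$ and $v$, so \eqref{eq:lower} applied to $v_1$ gives
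\[
\dis_S(v,w)\ge\dis_S(v_1,w)\ge1/(4P^4M).
\]
In all these cases $Ce^{-b}\le\gamma\dis_S(v,w)/2$, so \eqref{eq:global} implies \eqref{eq:nbhd}.

\emph{Completeness.} With $\poly(nM/\eps,\log(1/\delta))$ samples, balances, disagreements and the matrices in \eqref{eq:strips} are all within $\theta_{\min}/P^4$ of their expectations. This is VC uniform convergence, after truncating $|x|$, which has exponential tails. So \eqref{eq:strips} and Step 3 pass by Lemma~\ref{lem:geometry}(a) and (c). Each band is an intersection of two halfspaces and has empirical mass at least $s/P$. Propositions~\ref{prop:complete} and~\ref{prop:sample} show that $A$ is found and that $\mathcal T$ accepts. They also show that $\E[(AJ_sx)(AJ_sx)^\top\mid B_s]$ has condition number at most $C$. By Lemma~\ref{lem:geometry}(b), the condition number of $A$ is then at most $CP_0\le P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
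Algorithm 1 runs for at most $1+1/\eps$ rounds. Its complexity and completeness follow from Lemma~\ref{lem:nbhd}.

For soundness, suppose that at the start of a round some $v$ allowed by the lemma has $\err_S(w)>\err_S(v)+\gamma\dis_S(v,w)+2\eps$. Fix one such $v$ before the randomness of that round is drawn. Apply the lemma to the score $\err_S(\cdot)-\err_S(w)$. With high probability the algorithm rejects or finds an improvement of $\eps$, and so does not output $w$. Hence no such $v$ exists for the output. For any input distribution, VC uniform convergence makes all errors, disagreements and balances on $S$ accurate to $\min(\eps,p/4)$. This gives \eqref{eq:star} after rescaling $\eps$.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $\beta=1-2\eta>0$. For log-concave densities there are proper tester-learners with the following guarantees.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
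\item $\err(w)\le(1+\gamma)\opt_p+\eps$.
\item Suppose the labels differ with probability at most $\rho$ from $\eta$-Massart labels of a halfspace $f$ with $\bal(f)\ge p$. Then $\err(w)\le\opt_p+\gamma\rho+\eps$. The value of $\rho$ need not be known.
\item $\err(w)\le\opt_p+\eps$ for every input distribution. Here acceptance is guaranteed when, in addition, the labels are $\eta$-Massart for some $f$ with $\bal(f)\ge p$.
\end{enumerate}
The complexity is that of Theorem~\ref{thm:main}(a), with $\gamma$ replaced by $\beta\gamma/8$ in (ii) and by $\beta/2$ in (iii). With the complexity of Theorem~\ref{thm:main}(b), the same holds for projectively log-concave marginals, with $\opt$ in place of $\opt_p$ and no balance condition.
\end{corollary}

\begin{proof}
For (i), insert $\dis(w,v)\le\err(w)+\err(v)$ into \eqref{eq:star} and rescale $\gamma$ and $\eps$.

For (ii), every halfspace $v$ satisfies $\err(v)-\err(f)\ge\beta\dis(v,f)-2\rho$. Take any $v$ with $\bal(v)\ge p$ and $\err(v)\le\err(f)$, and put $\Delta=\err(w)-\err(v)$. Then $\beta\dis(v,f)\le2\rho$ and $\beta\dis(w,f)\le2\rho+\Delta$. So \eqref{eq:star} with parameter $\beta\gamma/8$ gives $\Delta\le\gamma(4\rho+\Delta)/8+\eps$. Hence $\Delta\le\gamma\rho+2\eps$.

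For (iii), run Algorithm 1 with $\gamma=\beta/2$ and compute $\mathcal N(w)$ once more. Reject unless every listed $v'$ has
\[
\Lambda(v'):=\err_S(v')-\err_S(w)-\tfrac\beta2\dis_S(v',w)\ge-7\eps.
\]
Let $v$ minimize $\err_S$ subject to $\bal(v)\ge p$. If we accept, \eqref{eq:nbhd} gives $\err_S(v)-\err_S(w)\ge-8\eps$, which proves soundness after rescaling $\eps$. Under Massart labels, $\Delta=\err(w)-\err(f)$ is at least $\beta\dis(w,f)$, so \eqref{eq:star} gives $\Delta\le2\eps$. Every $v'$ then has
\[
\err(v')-\err(w)\ge\beta\dis(v',f)-\Delta\ge\beta\dis(v',w)-4\eps,
\]
and the test passes by uniform convergence.
\end{proof}

To recover the setting of \cite{GKSV24}, we must certify that all origin-centered halfspaces are balanced. Run the global search, with $b$ a large constant, on the points $x'\in\R^d$ themselves. Reject if some candidate has empirical balance below $1/3$. Proposition~\ref{prop:sample} holds for these points with the same proof, so mean-zero log-concave marginals pass by Fact~\ref{fact:lc}(c). If some origin-centered halfspace has balance below $1/4$, Proposition~\ref{prop:sound}(c) forces rejection. We may therefore take $p=1/4$.

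\section{Testably learning halfspaces under heavy-tailed marginals}\label{sec:tree}

If we ask only for an approximation ratio and allow an improper hypothesis, polynomial time suffices for all halfspaces and all projectively log-concave marginals.

\begin{theorem}[Approximation Scheme for Heavy-Tailed Marginals]\label{thm:tree}
For $\gamma,\eps,\delta\in(0,1/2]$, there is a tester-learner for all projectively log-concave distributions with error at most $(1+\gamma)\opt+\eps$. It outputs a decision tree of halfspaces and has complexity $(d/\eps)^{\poly(1/\gamma)}\polylog(1/\delta)$.
\end{theorem}

Let $Q$ be an input to $\mathcal T$ in which both labels $y=\pm1$ occur. Let $Q_\pm$ be the conditional laws of $x$, and let $\pi\le1/2$ be the mass of the rarer label. Call $Q$ \emph{settled} if every halfspace has error at least $(1-\gamma)\pi$ on it. A \emph{split} is a pair $(z_1,z_2)$ such that the laws of $(h_{z_1}(x),h_{z_2}(x))$ under $Q_+$ and $Q_-$ have total variation distance at least $\gamma/128$.

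\begin{lemma}\label{lem:split}
There is a procedure that rejects, returns a split, or declares a leaf. It calls $\mathcal T$ with $b=\poly(1/\gamma)$, has the same time bound, and rejects only if $\mathcal T$ does. If $Q$ is not settled, it declares a leaf with probability at most $\delta$.
\end{lemma}

\begin{proof}
Assume that the rarer label is $+1$; the other case is symmetric. Set $\alpha=c\gamma^2$, $b=\lceil C/\alpha^4\rceil$ and $t=\sqrt\gamma/(4\alpha)$. Run $\mathcal T$ from $u_0=0$. By convex optimization, find $W\succeq0$ of trace one that maximizes the concave function
\[
F(W)=\E_{Q_+}\min(1,\alpha^2x^\top Wx)
\]
to within $\gamma/8$. For each recorded $(u,\sigma)$, repeat the following $O(\log(1/\delta)/\gamma)$ times. Draw $g\sim N(0,I/n)$ and $g'\sim N(0,W)$, and try the pairs
\[
(u+\sigma g,\ u+\sigma g),\qquad(u+\sqrt\alpha g,\ u-\sqrt\alpha g),\qquad(g'+tg,\ g'-tg).
\]
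Return a split if one is found, and otherwise declare a leaf.

Suppose that a unit vector $v$ has error below $(1-\gamma)\pi$, and let $H=\{h_v=1\}$. Then $(1-\pi)Q_-(H)<\pi(Q_+(H)-\gamma)$, so
\[
Q_+(H)-Q_-(H)>\gamma,\qquad Q(H)\le2\pi.
\]
Take $(u,\sigma)$ from Proposition~\ref{prop:sound} and let $r=v-u$. We exhibit an event $E$, determined by the signs of one of the pairs, with $\E[Q_+(E)-Q_-(E)]\ge\gamma/64$. Each trial then finds a split with probability at least $\gamma/128$. Note that $g\cdot x$ is standard normal for each $x$.

If $\pi\ge e^{-b/2}$, then $E=\{h_{u+\sigma g}=1\}$ works by Proposition~\ref{prop:sound}(b). So assume $\pi<e^{-b/2}$. The same proposition gives $\Pr_Q[u\cdot x+\sigma G\ge0]\le3e^{-b/2}$. Since $|u\cdot x|\le6$ with probability at least $1/2$, this forces $\sigma\le C/\sqrt b$. Hence $|r|\le\alpha^2$.

Suppose first that $Q_+(|r\cdot x|>\alpha)\le\gamma/4$. Take $E=\{u\cdot x+\sqrt\alpha|g\cdot x|\ge0\}$, which is determined by the second pair. Then $\E Q_+(E)\ge Q_+(H)-\gamma/4-\sqrt\alpha$. Using $Q_-\le2Q$, Chebyshev's inequality and Step 1 of $\mathcal T$,
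\[
\E Q_-(E)\le Q_-(H)+Q_-(|r\cdot x|>\alpha)+\Pr_{Q_-}\big[|u\cdot x|\le\alpha+\sqrt\alpha|G|\big]\le Q_-(H)+C\sqrt\alpha.
\]
The difference is at least $\gamma/2$.

Suppose instead that $Q_+(|r\cdot x|>\alpha)>\gamma/4$. Then $F(rr^\top/|r|^2)\ge\gamma/4$, so $F(W)\ge\gamma/8$ and $Q_+(x^\top Wx\ge t^2)\ge\gamma/16$. Take $E=\{|g'\cdot x|>t|g\cdot x|\}$. Almost surely, this is the event that the third pair has equal signs. We have $\E Q_+(E)\ge\gamma/32$, while
\[
\E Q_-(E)\le\E_{Q_-}\sqrt{x^\top Wx}\,/t\le2/t\le\gamma/64.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We grow a tree on the sample $S$, of depth at most $\ell=\lceil C\gamma^{-2}\log(1/\eps)\rceil$. A node is a leaf if it has depth $\ell$, has empirical mass below $\eps4^{-\ell}$, or contains only one label. At any other node we apply a Forster transform and run Lemma~\ref{lem:split}. A split creates four children, one for each sign pattern. Each leaf predicts its majority label.

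Let $m_\pm(R)$ be the empirical masses of the two labels in a node $R$. Probability vectors $a,a'$ at total variation distance $\Delta$ satisfy $\sum_i\sqrt{a_ia_i'}\le\sqrt{1-\Delta^2}$. So the sum of $\sqrt{m_+(R)m_-(R)}$ over the nodes of a given depth shrinks by a factor $1-c\gamma^2$ at each level. The leaves of depth $\ell$ therefore contribute error at most $\eps$. So do the light leaves. With high probability, every other leaf has one label or is settled. On such a leaf the tree errs at most $1/(1-\gamma)$ times as often as any halfspace. Hence its empirical error is at most $\min_v\err_S(v)/(1-\gamma)+2\eps$.

The tree has at most $4^\ell=(1/\eps)^{O(1/\gamma^2)}$ leaves, and such trees have VC dimension $\poly(n,4^\ell)$. This gives the complexity bound and, after rescaling $\gamma$ and $\eps$, soundness. Each node is an intersection of at most $2\ell$ halfspaces, so completeness follows from Propositions~\ref{prop:complete} and~\ref{prop:sample}.
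\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:testing}}\label{app}

\subsection{Proof of Proposition~\ref{prop:complete}}

Scale the witness so that $\E|Y|^2=n$. Faithfulness gives $I/3\preceq\E\hat Y\hat Y^\top\preceq3I$. Fix a unit vector $a$ and let $m^2=\E(a\cdot Y)^2$. By Fact~\ref{fact:lc}(a) and Markov's inequality, with probability at least $1/2$ we have both $|a\cdot Y|\ge cm$ and $|Y|\le2\sqrt n$. Hence $3\ge c^2m^2/8$, and $\E YY^\top\preceq CI$.

By Theorem~\ref{thm:kls}, $Y$ is $C$-Poincar\'e. In particular $(\E|Y|)^2\ge n-C$, and
\begin{equation}\label{eq:shell}
\Pr\big[|Y|\notin[\sqrt n/2,\ 2\sqrt n]\big]\le Ce^{-c\sqrt n}.
\end{equation}
It follows that $m^2\ge\frac14(\frac13-Cne^{-c\sqrt n})\ge\frac1{16}$, which proves the claim about the condition number. For $|u|\ge1/2$, it also follows that
\[
\Pr_Q[|u\cdot x|\le t]\le\Pr[|u\cdot Y|\le2t]+Ce^{-c\sqrt n}+4\xi\le C_0t+e^{-b}.
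\]
So Step 1 never rejects.

Let $\mu$ be the law of $Y'=\sqrt n\,Y/\max(|Y|,\sqrt n/2)$. This is a $2$-Lipschitz image of $Y$, so $\mu$ is $C$-Poincar\'e. By \eqref{eq:shell}, the faithfulness inequalities hold with $Y'$ in place of $\hat Y$ and with error $\xi'=\xi+Cn^{k/2}e^{-c\sqrt n}$. A heavy cell thus has probability at least $e^{-8b}$ under $(Y',i)$. The conditional law $\nu'$ of $Y'$ on it has density at most $e^{8b}$ with respect to $\mu$.

We have $|\kappa_1(\mu)|\le2$, and therefore $|\kappa_2(\mu)-\E_\mu xx^\top|\le4$. Lemma~\ref{lem:cumulants} gives
\[
|\kappa_1(\nu')|\le Cb,\qquad|\kappa_2(\nu')-\E_\mu xx^\top|\le(Cb)^2,\qquad\fl{\kappa_j(\nu')}\le(Cbj)^j\quad(j\ge3).
\]
The moments of degree at most $k$ of the empirical cell differ from those of $\nu'$ by at most $Ce^{16b}n^{k/2}\xi'$. Each entry of a cumulant is a signed sum of $k^{O(k)}$ products of moments, of total degree at most $k$. A moment of degree $j$ is at most $n^{j/2}$ in absolute value. So each $T_j$ differs from the corresponding tensor above by at most $(kn)^{O(k)}e^{16b}\xi'$ in Euclidean norm. This is at most $1$ when $C_0$ is large and $n\ge b^C$. Hence every heavy cell is regular, and Step 3 never rejects. \qed

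\subsection{Proof of Proposition~\ref{prop:sample}}

The marginal has a density, so almost surely any $n$ sample points $(x',1)$ are linearly independent. A proper subspace $W$ then contains at most $\dim W$ of them. Since $|S\cap R|\ge q|S|\ge n$, this proves (a).

For (b), consider the functions $\ind\{x\in R\}f(\widehat{Ax},i)$, with $f$ as in the definition of faithfulness. They are bounded by $n^{k/2}$. Fix the monomial and the label. The remaining parameters $R,A,u,\mathcal I,w$ consist of $O(n^2+n\ell)$ real numbers. After separating signs and squaring to remove $|Ax|$, the condition that the function exceeds a threshold is a Boolean combination of $O(\ell+1)$ polynomial inequalities of degree $O(k)$ in these parameters. By Warren's bound on sign patterns, the class has pseudo-dimension $\poly(n,\ell,k)$.

Apply uniform convergence and a union bound over the $n^{O(k)}$ monomials and labels. All empirical means are then accurate to $c\xi qn^{-k/2}$. Dividing by the mass of $R$ shows that all conditional means are accurate to $\xi$.

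It remains to name a witness. Use \eqref{eq:lift} to realize $x=Z/Z_n$ with $Z$ log-concave and $Z_n>0$. In $\R^n$ the set $R$ is a convex cone, so $x\in R$ if and only if $Z\in R$. Also $\widehat{Ax}=\widehat{AZ}$. Thus $AZ$ conditioned on $Z\in R$ is a log-concave witness. If $x$ is itself log-concave, so is $Ax$ conditioned on $R$, and it is a witness as well. \qed

\end{document}
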